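# Causal minimality without positivity: exact criteria and a square-root threshold for random mechanisms

Claude

*Autonomous unpublished manuscript*

**Abstract** Zhang and Spirtes derived the causal minimality condition from the interventionist account of causation, assuming a strictly positive distribution. We determine how far positivity can be relaxed in acyclic, causally sufficient systems of finite-valued variables. First, we characterize the distributions for which the derivation is valid. Assuming that each value of each variable is possible, we also characterize the graphs in which it survives arbitrary zeros in designated mechanisms. Second, we consider a fixed graph whose non-root mechanisms have uniformly random zeros and otherwise generic entries. An explicit index decides whether the probability of minimality tends to one, to zero, or to neither, as the numbers of values grow. In this model it suffices that each setting of a variable's causes leave $\sqrt q$ of its $q$ values possible, and no smaller exponent works for all graphs. Third, given a minimal substructure of the unknown true structure, we characterize the post-intervention probabilities it is guaranteed to get right.

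**Keywords** Causal Bayesian network · Causal minimality · Determinism · Intervention · Positivity · Threshold

## 1 Introduction

On the interventionist account of causation, an arrow in a causal graph records a difference that some intervention would make (Woodward 2003). The causal minimality condition asks that every arrow also leave a trace in the actual distribution (Spirtes et al. 1993). Zhang and Spirtes (2011, Theorem 1) proved that the first requirement entails the second when every combination of values has positive probability. They showed by example that the entailment can fail under determinism, and suggested that failure is then typical.

A single impossible combination of values puts a system beyond the reach of their theorem, so it matters how much positivity the conclusion really needs. The closest work leaves this open. Peters et al. (2014) restate minimality in terms of conditional dependence and establish it for additive noise models. Peters (2015) finds an exact replacement for positivity, but for the intersection property of conditional independence. The D-separation criterion of Geiger et al. (1990) concerns independences that hold for *all* choices of deterministic mechanisms. Meek (1995) and Boeken et al. (2026) show that faithfulness, and hence minimality, is typical in various classes of networks, but they do not determine which patterns of zeros permit it.

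We offer three results, all for acyclic, causally sufficient systems of finite-valued variables. First, we replace positivity by a necessary and sufficient condition on the distribution. We also give a graphical counterpart for models in which each value of each variable is possible.

Our second and main result concerns what is typical. We fix a graph, place zeros uniformly at random in its non-root mechanisms, and let the numbers of values grow. We find the threshold for minimality in every graph, with the number of zeros per row chosen freely for each mechanism. Where positivity demands that all $q$ values of a variable remain possible given its causes, $\sqrt q$ values are almost always enough. For deterministic mechanisms, the suggestion of Zhang and Spirtes turns out to be right in some graphs and wrong in others.

Third, we take up the question in their footnote 13: when may a minimal substructure of the true structure be trusted for counterfactual reasoning? We give the most permissive sound criterion that uses only the substructure and the actual distribution.

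## 2 A proof of the causal minimality condition without positivity

Let $\mathbf V$ be a set of $n$ variables, where $U$ has a finite number $q_U\ge2$ of values. A *model* consists of a directed acyclic graph (DAG) $G$ over $\mathbf V$ and a *mechanism* $k_U$ for each $U$. The mechanism is a table with one *row* $k_U(\cdot\mid\mathbf a)$, a distribution over the values of $U$, for each setting $\mathbf a$ of the parents $\mathbf{Pa}(U)$. It is *deterministic* if every row is a point mass. A *root* is a variable without parents, and every variable counts as its own descendant.

> **Intervention principle**: For each setting $\mathbf v$ of $\mathbf V$ that agrees with $\mathbf s$,
> $$P_{\mathbf S:=\mathbf s}(\mathbf v)=\prod_{U\notin\mathbf S}k_U(v_U\mid\mathbf v_{\mathbf{Pa}(U)}).$$

The case $\mathbf S=\emptyset$ gives the actual distribution $P$, which the model *generates*. A setting of some variables is *possible* if it has positive probability under $P$. The rows for possible settings are conditional distributions under $P$.[1]

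[1] Taking the rows as primitive follows footnote 8 of Zhang and Spirtes (2011). For positive $P$ it agrees with the formulation in their main text.

For the interventionist, $X$ is a direct cause of $Y$ if, with the remaining variables held fixed at some values, two interventions on $X$ give $Y$ different distributions. By the intervention principle, $G$ is the graph of this relation just in case, for each arrow $X\to Y$, two parent settings that differ only at $X$ have different rows in $k_Y$. We call such a model *proper*.

> **Causal minimality condition**: $P$ is Markov to no graph obtained by deleting one or more arrows from $G$.

We call a model *minimal* if it satisfies this condition. The theorem of Zhang and Spirtes says that proper models with strictly positive $P$ are minimal.

When discussing an arrow $X\to Y$, we write $\mathbf W=\mathbf{Pa}(Y)\setminus\{X\}$. The arrow is *manifest* if two possible settings of $\mathbf V$ agree on $\mathbf W$ and select unequal rows of $k_Y$. Equivalently, $X$ and $Y$ are dependent given $\mathbf W$. In these terms, Proposition 4 of Peters et al. (2014) reads:

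**Lemma 1** *A model is minimal if and only if all its arrows are manifest.*

So minimal models are proper. Moreover, in a proper model, the arrows into $Y$ are manifest whenever every setting of $\mathbf{Pa}(Y)$ is possible. This observation leads to the weakest assumption on $P$ that can replace positivity.

**Theorem 2** *For any distribution $P$, the following are equivalent.*

*(i) Every proper model that generates $P$ is minimal.*

*(ii) Whenever distinct variables $X,Y$ are independent given a set $\mathbf W\subseteq\mathbf V\setminus\{X,Y\}$, every setting of $\mathbf W\cup\{X\}$ is possible.*

*Proof* Assume (ii). If an arrow $X\to Y$ of a proper model were not manifest, (ii) would make every setting of $\mathbf{Pa}(Y)$ possible. The arrow would then be manifest after all.

Now suppose (ii) fails for $X,Y,\mathbf W$. Order the variables with $\mathbf W\cup\{X\}$ first and $Y$ next. Give each variable all its predecessors as parents, and use the conditional distributions under $P$ as rows wherever they are defined. This generates $P$ however the other rows are filled. Fill them so that the row of $k_Y$ for one impossible setting differs from every other row of $k_Y$. Then $k_Y$ depends on each parent. From the other tables, delete the parents on which they do not depend. The resulting model is proper, and $X\to Y$ is not manifest. □

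Condition (ii) is much weaker than positivity. Suppose that exactly one of $n\ge2$ switches is on, each with probability $1/n$. Given that the switches in $\mathbf W$ are off, any two others can each be on, but not together. So (ii) holds vacuously, although only $n$ of the $2^n$ settings are possible.

Often we know which mechanisms may contain zeros without knowing $P$. Let $\mathbf D$ be a set of non-root variables. Let $C(A)$ consist of $A$ and every variable $T$ with a directed path to $A$ on which all vertices after $T$ belong to $\mathbf D$. Say that a model has *no idle values* if each value of each single variable is possible.

**Theorem 3** *For any $G$ and $\mathbf D$, the following are equivalent.*

*(i) $C(A)\cap C(B)=\emptyset$ whenever $A$ and $B$ are distinct parents of one variable.*

*(ii) Whatever the numbers of values, every proper model with graph $G$, no idle values, and strictly positive mechanisms outside $\mathbf D$ is minimal.*

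*If (i) fails, there is a counterexample with binary variables and deterministic mechanisms on $\mathbf D$.*

*Proof* Assume (i). Take any values $a_1,\dots,a_j$ for the parents $A_1,\dots,A_j$ of a variable. Choose possible settings $\mathbf v^i$ of $\mathbf V$ in which $A_i=a_i$. Build $\mathbf v$ in topological order, copying $\mathbf v^i$ on $C(A_i)$ and elsewhere choosing any value that has positive probability in the relevant row. A copied variable in $\mathbf D$ has all its parents in the same set $C(A_i)$, so its factor in $P(\mathbf v)$ is positive. A copied variable outside $\mathbf D$ has a positive factor by assumption. Thus every parent setting is possible, and (ii) follows.

Suppose (i) fails. In a topological order, let $Y$ be the first variable with offending parents $A,B$, and let $T$ be the last member of $C(A)\cap C(B)$. The witnessing paths from $T$ to $A$ and to $B$ share only $T$. By symmetry we may assume $T\ne B$. Let $T'$ be the successor of $T$ on the path to $B$.

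Make the roots fair coins. For each other variable $U$ we choose a Boolean function $f_U$ that depends on all its parents. We put $U=f_U$ if $U\in\mathbf D$, and otherwise let $U=1$ with probability $(1+f_U)/3$. Any such model is proper.

For $U$ before $Y$, let $f_U$ be the conjunction of the parents, except that $T$ is negated in $f_{T'}$. By induction and the argument of the first paragraph, all parent settings of these variables are possible, so none has an idle value. Now $A=1$ forces $T=1$, while $B=1$ forces $T=0$. Hence the parents of $Y$ cannot all equal 1.

Let $f_Y$ be 0 at that impossible setting and equal to $A$ at every other setting. This function depends on every parent, but it equals $A$ on possible settings. So $Y$ has no idle value, and $B\to Y$ is not manifest.

For each non-root $U$ after $Y$, let $f_U$ be the indicator of one possible parent setting. By induction there are at least two possible parent settings, so no value is idle. □

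In particular, if $G$ has no undirected cycle, every proper model without idle values is minimal, however many of its mechanisms are deterministic.

## 3 Causal minimality condition for typical mechanisms

The counterexamples of Sect. 2 were carefully arranged. To see whether failure is typical, fix a DAG $G$ with $m\ge1$ arrows, and integers $1\le r_U\le q_U$ with $r_U=q_U$ for roots.

> **Random mechanisms**: All rows are drawn independently. The support of a row of $k_U$ is a uniformly random set of $r_U$ values. If $r_U\ge2$, the vector of positive probabilities on that support is drawn from any distribution without atoms.

Call $U$ *restricted* if $r_U<q_U$, and *deterministic* if $r_U=1$. A deterministic mechanism is thus a uniformly random function of the parents. Positivity is the case in which no variable is restricted. Idle values are now allowed.

Let $\pi$ be the probability that the model is minimal, and let $q_*=\min_Uq_U$. Two given rows of a table coincide with probability at most $1/q_*$, so the model is proper with probability at least $1-m/q_*$. The limits below are therefore unchanged if we condition on the interventionist reading of the arrows.

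A *contrast* for an arrow $X\to Y$ is a set $\Delta\subseteq\mathbf V\setminus\mathbf W$ that contains $X$ and $Y$, and in which every deterministic member has a parent in $\Delta$.

**Lemma 4** *With probability one, an arrow is manifest if and only if two possible settings of $\mathbf V$ differ exactly on some contrast for it.*

*Proof* Suppose there are two such settings. They agree on $\mathbf W$ and differ at $X$ and $Y$. If $r_Y=1$, the rows they select in $k_Y$ are unequal because they produce different values. If $r_Y\ge2$, all rows of $k_Y$ are almost surely unequal.

Conversely, take two settings that make the arrow manifest. We can choose different values of $Y$ from the supports of the two selected rows. Retain the values before $Y$ in a topological order, insert these values of $Y$, and continue with values of positive probability. The resulting possible settings differ exactly on a contrast. □

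Two courses of events must thus differ at $X$ and yet agree on $\mathbf W$. Say that $U$ *absorbs* the contrast $\Delta$ if $U\notin\Delta$ but some parent of $U$ is in $\Delta$. Absorption requires a coincidence, since two rows must share a value. The following index weighs these coincidences against the opportunities for them. Put

$$h_U=\begin{cases}r_U^2&\text{if }U\in\Delta,\\ r_U^2/q_U&\text{if }U\text{ absorbs }\Delta,\\ r_U&\text{otherwise.}\end{cases}$$

For a nonempty set $F$ of restricted variables, let $\partial F$ be the set of variables outside $F$ with a child in $F$. It is nonempty because $F$ contains no roots. Define

$$w(\Delta,F)=\prod_{U\in\partial F\setminus\Delta}q_U\prod_{U\in\partial F\cap\Delta}q_U^2\prod_{U\in F}h_U,\qquad \Phi=\min_{X\to Y}\ \max_{\Delta}\ \min_F\ w(\Delta,F).$$

Here $\Delta$ ranges over the contrasts for $X\to Y$. An empty maximum is 0 and an empty minimum is $\infty$.

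**Theorem 5** *Let the mechanisms be random, suppose $q_*\ge2m$, and put $c=\frac12(24m)^{-2n}$. Then:*

*(a) $\pi\le2^n\Phi$;*

*(b) if $\Phi\le cq_*$, then $\pi\le1-\exp(-2^{n+2}\Phi)$;*

*(c) $\pi\ge\big(1-\exp(-c\min\{\Phi,\sqrt\Phi\})\big)^m$.*

*Consequently, for fixed $G$ and any sequence of parameters with $q_*\to\infty$, we have $\pi\to1$ if and only if $\Phi\to\infty$, and $\pi\to0$ if and only if $\Phi\to0$.*

The proof uses two standard inequalities.[2]

*Local lemma* (Alon and Spencer 2016, Lemma 5.1.1). Suppose each of finitely many events $E_i$ is mutually independent of all the other events except its neighbors. If $0\le x_i<1$ and $\Pr(E_i)\le x_i\prod_{j\text{ neighbor of }i}(1-x_j)$ for all $i$, then with probability at least $\prod_i(1-x_i)$ none occurs.

*Janson's inequality* (Janson et al. 2000, Theorem 2.14). Given independent random bits, let $E_i$ say that all bits in the $i$th member of a finite family of nonempty sets equal 1. Put $\mu=\sum_i\Pr(E_i)$. Let $\Lambda$ be the sum of $\Pr(E_i\cap E_j)$ over ordered pairs whose sets intersect, including $i=j$. Then the probability that none occurs is at most $\exp(-\mu^2/(2\Lambda))$.

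[2] That a pattern's appearance is governed by its least abundant part is an idea from the theory of small subgraphs of random graphs (Bollobás 1981; Janson et al. 2000, Chap. 3). The replacement argument in Step 3 follows McDiarmid (1981).

*Proof* If no variable is restricted, then $\Phi=\infty$ and $\pi=1$. If some arrow has no contrast, then $\Phi=\pi=0$. Both claims follow from Lemma 4, and we set these cases aside.

Put $p_U=r_U/q_U$. Given $\Delta$, let $a_U=2$ if $U\in\Delta$, and let $b_U=2$ if $U$ or one of its parents is in $\Delta$. Otherwise let these exponents be 1. Then $h_U=q_U^{a_U}p_U^{b_U}$, so

$$w(\Delta,F)=\prod_{U\in F\cup\partial F}q_U^{a_U}\ \prod_{U\in F}p_U^{b_U}.\tag{1}$$

*Part (a).* Take an arrow that attains the outer minimum in $\Phi$. For each of its contrasts $\Delta$, choose $F$ with $w(\Delta,F)\le\Phi$. Consider the ordered pairs of settings of $F\cup\partial F$ that differ exactly on $\Delta\cap(F\cup\partial F)$. To each pair attach the event that both settings select positive entries in all the mechanisms of $F$. By Lemma 4, if none of these events occurs for any $\Delta$, the arrow is almost surely not manifest.

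The first product in (1) bounds the number of pairs for $\Delta$. The second bounds the probability of each event. Indeed, rows are independent, and a support contains one given value with probability $p_U$ and two given values with probability $r_U(r_U-1)/(q_U(q_U-1))\le p_U^2$. There are at most $2^n$ contrasts, so the probabilities of all the events sum to at most $2^n\Phi$.

*Part (b).* Call two of these events neighbors if they consult a common row. To consult a given row of a restricted variable, one of the two settings must take a prescribed value at a parent of that variable. This multiplies the bound on the number of pairs by at most $2/q_*$. Each event consults at most $2n$ rows. So the probabilities of an event and its neighbors sum to at most

$$2n\cdot2^n\Phi\cdot2/q_*\le n2^{n+2}c\le1/4.$$

The local lemma applies with $x_i=2\Pr(E_i)$, since each product over neighbors is at least $1/2$. As $1-x\ge e^{-2x}$ for $0\le x\le1/2$, the probability that no event occurs is at least $\exp(-2^{n+2}\Phi)$.

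*Part (c).* Write $\psi=\min\{\Phi,\sqrt\Phi\}$. Among the values of each $U$, choose $2m$ disjoint lists of size $\lfloor q_U/(2m)\rfloor\ge q_U/(4m)$, and allot two lists to each arrow. Fix an arrow and a contrast $\Delta$ for it with $w(\Delta,F)\ge\Phi$ for all $F$. We search this arrow's lists for two possible settings that differ exactly on $\Delta$.

*Step 1: the pattern.* Introduce *nodes* $(U,1)$ and $(U,2)$ for each variable, identified when $U\notin\Delta$. Give each node its own list from the two allotted for $U$. For each restricted $U$ and $i=1,2$, introduce a *constraint* whose *scope* consists of the nodes $(U',i)$ with $U'\in\{U\}\cup\mathbf{Pa}(U)$. Identify the two constraints when their scopes coincide. Thus $U$ has $a_U$ nodes and, if restricted, $b_U$ constraints.

For a set $J$ of constraints, let $g(J)$ be the product of a factor $q_U$ for each node in the union of their scopes and a factor $p_U$ for each constraint in $J$. In each factor, $U$ is the variable to which the node or constraint belongs. We claim that

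$$g(J)\ge\psi\quad\text{for every nonempty }J.\tag{2}$$

Let $J'$ be the image of $J$ under exchange of the indices 1 and 2. Then

$$g(J)^2=g(J)g(J')\ge g(J\cup J')\,g(J\cap J').$$

This holds because the factors $p_U$ on the two sides match, and any node covered by $J\cap J'$ is covered by both $J$ and $J'$. Both $J\cup J'$ and $J\cap J'$ are invariant under the exchange. A nonempty invariant set consists of all the constraints of some $F$, so by (1) its value is $w(\Delta,F)\ge\Phi$. Since $g(\emptyset)=1$, we obtain $g(J)^2\ge\Phi\min\{\Phi,1\}$, which is (2).

*Step 2: the supports.* For restricted $U$ with $r_U\ge2$, generate the support of each row as follows. Draw two independent uniform sets of $t_U=\lfloor r_U/2\rfloor$ values, called *slots*, and enlarge their union uniformly at random to size $r_U$. By symmetry the result is uniform. If $r_U=1$, put $t_U=1$ and let the support be the row's only slot. In either case $p'_U=t_U/q_U\ge p_U/3$.

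Give each node outside all scopes a fixed value from its list. A *candidate* assigns to each remaining node a value from its list. Given a candidate, the $i$th constraint of $U$ determines a row of $k_U$ and a value of $U$. It asks that this value lie in a slot of this row: slot $i$ if there are two slots and two constraints, and slot 1 otherwise. A candidate that meets all constraints *succeeds*, and yields two possible settings that differ exactly on $\Delta$.

Distinct constraints never consult the same slot, even for different candidates. This is immediate unless they belong to one deterministic variable. In that case the definition of a contrast puts a parent of the variable in $\Delta$. That parent's two lists are disjoint, so the two constraints consult different rows.

*Step 3: independent bits.* Replace the slots, one at a time, by sets that contain each value independently with probability $p'_U$. No replacement increases the probability that some candidate succeeds. To see this, condition on all other slots. Each candidate consults the remaining slot at most once. So either success is already assured, or it amounts to that slot meeting a fixed set $K$ of values. A uniform set of $t_U$ values misses $K$ with probability

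$$\binom{q_U-|K|}{t_U}\Big/\binom{q_U}{t_U}\le(1-p'_U)^{|K|},$$

and the right side is the probability that its replacement misses $K$.

*Step 4: counting.* After the replacements, each of the $N$ candidates succeeds with the same probability $\theta$, and $\mu=N\theta$. Consider the ordered pairs of candidates that consult the same bit for exactly the constraints in $J\ne\emptyset$. They agree on the nodes covered by $J$, so their number is at most $N^2$ divided by the product of those nodes' list sizes. Each pair succeeds jointly with probability $\theta^2$ divided by the product of $p'_U$ over $J$. There are at most $2n$ nodes and $2n$ constraints, so (2) gives

$$\Lambda\le\mu^2\sum_{J\ne\emptyset}\frac{(4m)^{2n}3^{2n}}{g(J)}\le\frac{\mu^2(24m)^{2n}}{\psi}.$$

By Janson's inequality and Step 3, some candidate succeeds in the original model with probability at least $1-e^{-c\psi}$.

Every restricted variable has a parent, and different arrows use disjoint lists. Their searches therefore consult disjoint sets of rows and are independent. Lemmas 1 and 4 now give (c).

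Finally, (a) and (c) show that $\pi\to0$ exactly when $\Phi\to0$. By (c), $\Phi\to\infty$ implies $\pi\to1$. If $\Phi$ is bounded along a subsequence, then (b) eventually applies there and keeps $\pi$ away from 1. □

The theorem yields a single requirement that works in every graph.

**Corollary 6** *Let the mechanisms be random.*

*(a) If $q_*\ge2m$ and $r_U\ge\sqrt{q_U}$ for all $U$, then $\pi\ge1-m\exp(-c\sqrt{q_*})$.*

*(b) Fix $d\ge2$. Let every variable have $q$ values, and let $r_U=r(q)\ge2$ for every non-root. As $q\to\infty$, we have $\pi\to1$ for every DAG with at most $d$ parents per variable if and only if*

$$r(q)\big/q^{\frac12-\frac1{d-1}}\to\infty.$$

*(c) If $r(q)=\lceil q^\alpha\rceil$ with $0<\alpha<1/2$, then $\pi\to0$ for some DAG.*

*Proof* No variable is deterministic, so $\Delta=\mathbf V\setminus\mathbf W$ is a contrast for any given arrow. In (a), every $h_U$ is at least 1 and $\partial F$ is nonempty. Hence $\Phi\ge q_*$, and Theorem 5(c) applies.

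For (b), put $\rho=\min\{1,r^2/q\}$ and $\lambda=q^2(r^2/q)^{d-1}$. The displayed condition says that $\lambda\to\infty$. Absorbing variables lie in $\mathbf W$, which has at most $d-1$ members. There are three cases.

- If $F$ has no absorbing member, then $w\ge q$.
- If $\partial F$ meets $\Delta$, then $w\ge q^2\rho^{d-1}$.
- Otherwise $\emptyset\ne\partial F\subseteq\mathbf W$, so $F$ has at most $d-2$ absorbing members. Their parents in $\Delta$ must lie in $F$. Thus $w\ge qr^2\rho^{d-2}\ge q^2\rho^{d-1}$.

So $\Phi\ge\min\{q,\lambda\}$, which proves sufficiency.

For necessity, let a root $X$ be the only parent of each of $W_1,\dots,W_{d-1}$, and let all these $d$ variables be parents of $Y$. If $r<q$, the set $F=\{W_1,\dots,W_{d-1}\}$ has $w=\lambda$ for every contrast for $X\to Y$, so $\Phi\le\lambda$. Along a subsequence on which $\lambda$ is bounded, eventually $r<q$, and so $\pi$ does not tend to 1. For (c), use this graph with $d$ so large that $\lambda\to0$. □

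With $r_U=\lceil\sqrt{q_U}\rceil$ for non-roots, the proportion of settings that are possible tends to zero. Minimality is nevertheless all but certain.

We turn to determinism. Let all variables have $q$ values, let those in a fixed set $\mathbf D$ of non-roots be deterministic, and let the others be unrestricted. Then $\Phi=q^\kappa$, where

$$\kappa=\min_{X\to Y}\ \max_\Delta\ \min_{\emptyset\ne F\subseteq\mathbf D}\Big(|\partial F|+|\partial F\cap\Delta|-|\{U\in F:U\text{ absorbs }\Delta\}|\Big)$$

is an integer or $\pm\infty$ and depends only on $G$ and $\mathbf D$. Theorem 5 immediately gives a trichotomy.

**Corollary 7** *In this setting, as $q\to\infty$, the probability $\pi$ tends to 1 if $\kappa>0$, is bounded away from 0 and 1 if $\kappa=0$, and tends to 0 if $\kappa<0$.*

All three cases occur in one family. Let $W_1,\dots,W_\ell$, with $\ell\ge2$, be deterministic children of two roots $X$ and $X'$. Let $Y$ be unrestricted, with parents $X,W_1,\dots,W_\ell$. The best contrast for $X\to Y$ is $\{X,X',Y\}$, with value $4-\ell$. The only contrast for $W_i\to Y$ is $\{X',W_i,Y\}$, with value $3-(\ell-1)$. Each remaining arrow has value 3. Hence $\kappa=4-\ell$.

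For $\ell=3$, then, almost all mechanisms give a minimal model, although at most $q^2$ of the $q^4$ settings of $Y$'s parents are possible. For $\ell=4$, success and failure both retain a probability bounded away from zero. For $\ell=5$, almost all mechanisms violate minimality. D-separation does not predict this last failure, because no parent of a variable can be obtained from the other parents by composing deterministic mechanisms.

## 4 Counterfactual reasoning when minimality fails

Zhang and Spirtes argue that a minimal substructure can be useful even when it omits true arrows. In their example, $X$ is a fair coin and $Y$ copies $X$. A third switch $Z$ is on with probability 0.8 if both are on, and 0.2 otherwise. The substructure $Y\leftarrow X\to Z$ is minimal. It gets $P_{X:=1,Z:=1}(Y=0)$ right and $P_{X:=1,Y:=0}(Z=1)$ wrong.

Their Corollary 3 authorizes calculating $P_{\mathbf S:=\mathbf s}(\mathbf T=\mathbf t)$ when $(\mathbf s,\mathbf t)$ is a possible setting of all of $\mathbf V$. They note that this misses the first quantity, and ask for a stronger criterion, ideally one that tells exactly what is calculable from the true structure. That ideal cannot be met. The substructure in the example might itself have been true, with the same $P$, and the second quantity would then have been calculable. What can be characterized is the set of calculations that are right whatever the true superstructure may be.

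Let $H$ be a DAG that is Markov and minimal for $P$. Call a model *compatible* if it is proper, generates $P$, and has a graph containing $H$. Fix disjoint sets $\mathbf S$ and $\mathbf T\ne\emptyset$, with settings $\mathbf s$ and $\mathbf t$. Let $Q$ be the distribution under $\mathbf S:=\mathbf s$ calculated from $H$, using the rows $P(U\mid\mathbf{Pa}_H(U))$ and filling undefined rows arbitrarily.

For a possible setting $\mathbf v$ of $\mathbf V$ and $Y\in\mathbf T$, define $\mathbf B(\mathbf v,Y)$ by removing from $\mathbf V$ the descendants in $H$ of $Y$ and of every variable at which $\mathbf v$ disagrees with $(\mathbf s,\mathbf t)$.

> **Support criterion**: For every such $\mathbf v$ and $Y$, and every $X\in\mathbf S$ whose parents in $H$ lie in $\mathbf B=\mathbf B(\mathbf v,Y)$, we have $P(X=s_X\mid\mathbf v_{\mathbf B})>0$.

Given a list of the possible settings, this can be checked in polynomial time.[3]

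[3] For a known ordering, the underlying idea is the sequential positivity condition of Robins (1986). Hwang et al. (2024) and Chen and Darwiche (2024) study identification under weakened positivity when the graph is given. Here both the missing arrows and the true ordering are unknown.

**Theorem 8** *If the support criterion holds, then $P_{\mathbf S:=\mathbf s}(\mathbf T=\mathbf t)=Q(\mathbf T=\mathbf t)$ in every compatible model. If it fails, two compatible models give this probability different values.*

*Proof* Suppose the criterion holds. Take a compatible model and a topological order $U_1,\dots,U_n$ of its graph, which is also a topological order of $H$. Let $Y=U_j$ be the last member of $\mathbf T$. We prove two claims by induction on $i\le j$, for every setting $\mathbf b$ of $U_1,\dots,U_i$ that agrees with $(\mathbf s,\mathbf t)$: that $P_{\mathbf S:=\mathbf s}(\mathbf b)=Q(\mathbf b)$, and that $Q(\mathbf b)>0$ implies $P(\mathbf b)>0$.

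The case $i=0$ is trivial. Write $\mathbf b=(\mathbf b',u)$. If $Q(\mathbf b')=0$, both post-intervention probabilities vanish. Otherwise $\mathbf b'$ is possible. If $U_i\notin\mathbf S$, both are obtained from $Q(\mathbf b')$ by multiplying by $P(u\mid\mathbf b')$, since $P$ is Markov to both graphs. Both claims follow.

If $U_i\in\mathbf S$, both probabilities equal $Q(\mathbf b')$. Extend $\mathbf b'$ to a possible $\mathbf v$. The set $\{U_1,\dots,U_{i-1}\}$ is closed under parents in $H$, omits $Y$, and contains no disagreement with $(\mathbf s,\mathbf t)$. So it lies in $\mathbf B(\mathbf v,Y)$. It also contains the parents of $U_i$, and the criterion gives $P(\mathbf b)>0$. This completes the induction, and summing over $\mathbf b$ at $i=j$ proves the first assertion.

Now suppose the criterion fails at $\mathbf v,Y,X$. Then $X\notin\mathbf B$, since otherwise $v_X=s_X$ and the conditional probability would be 1. The set $\mathbf A=\mathbf B\cup\{X\}$ is closed under parents in $H$ and omits $Y$. Its setting $\mathbf b=(\mathbf v_{\mathbf B},s_X)$ agrees with $(\mathbf s,\mathbf t)$ and has $P(\mathbf b)=0$. But $Q(\mathbf b)>0$, because each of its factors is a factor of $P(\mathbf v)$.

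Order $H$ topologically with $\mathbf A$ first. On $\mathbf A$, keep the mechanisms used for $Q$. They depend on all their parents because $H$ is minimal. Give each later variable all its predecessors as parents, with the conditional distributions under $P$ as rows wherever these are defined. Every completion of the tables generates $P$, and all rows for settings that extend $\mathbf b$ are free.

Choose two completions that differ only in those rows. In the first, they force every member of $\mathbf T\setminus\mathbf A$ to take its value in $\mathbf t$. In the second, they force $Y\ne t_Y$. The two values of $P_{\mathbf S:=\mathbf s}(\mathbf T=\mathbf t)$ differ by $Q(\mathbf b)>0$. Finally, in each later table, perturb one of those rows so that it differs from all other rows. Both models become proper, and for small perturbations the two values still differ. □

In the example, the criterion authorizes $P_{X:=1,Z:=1}(Y=0)$, since it requires only $P(X=1)>0$ and $P(Z=1\mid X=1)>0$. It rejects $P_{X:=1,Y:=0}(Z=1)$, since $P(Y=0\mid X=1)=0$. By Theorem 8, no sound criterion based on $P$ and $H$ alone authorizes more.

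## 4 Conclusion

The interventionist case for causal minimality needs much less than positivity. Theorems 2 and 3 say exactly when the condition is guaranteed, given the distribution or, in the absence of idle values, the graph and the mechanisms that may contain zeros. Theorem 5 says when it is typical of random mechanisms: $\sqrt q$ possible values per row suffice in every graph, and under determinism the verdict depends on the graph. Where minimality fails, Theorem 8 marks the limit of what a minimal substructure can safely be used for.

The results on typicality are relative to the uniform placement of zeros, and they are asymptotic in the numbers of values. They do not say what is typical of binary systems or of structured families of functions. Nor do they say how strong the dependence that makes an arrow manifest will be, which is a further question for inference from finite samples.

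## References

Alon, N., & Spencer, J. H. (2016). *The probabilistic method* (4th ed.). Hoboken: Wiley.

Boeken, P., Forré, P., & Mooij, J. M. (2026). Are Bayesian networks typically faithful? arXiv:2410.16004.

Bollobás, B. (1981). Threshold functions for small subgraphs. *Mathematical Proceedings of the Cambridge Philosophical Society, 90*, 197–206.

Chen, Y., & Darwiche, A. (2024). Identifying causal effects under functional dependencies. arXiv:2403.04919.

Geiger, D., Verma, T., & Pearl, J. (1990). Identifying independence in Bayesian networks. *Networks, 20*, 507–534.

Hwang, I., Choe, Y., Kwon, Y., & Lee, S. (2024). On positivity condition for causal inference. *Proceedings of Machine Learning Research, 235*, 20818–20841.

Janson, S., Łuczak, T., & Ruciński, A. (2000). *Random graphs*. New York: Wiley.

McDiarmid, C. (1981). General percolation and random graphs. *Advances in Applied Probability, 13*, 40–60.

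Meek, C. (1995). Strong completeness and faithfulness in Bayesian networks. In *Proceedings of the Eleventh Conference on Uncertainty in Artificial Intelligence* (pp. 411–418).

Peters, J. (2015). On the intersection property of conditional independence and its application to causal discovery. *Journal of Causal Inference, 3*, 97–108.

Peters, J., Mooij, J. M., Janzing, D., & Schölkopf, B. (2014). Causal discovery with continuous additive noise models. *Journal of Machine Learning Research, 15*, 2009–2053.

Robins, J. (1986). A new approach to causal inference in mortality studies with a sustained exposure period. *Mathematical Modelling, 7*, 1393–1512.

Spirtes, P., Glymour, C., & Scheines, R. (1993). *Causation, prediction, and search*. New York: Springer.

Woodward, J. (2003). *Making things happen: A theory of causal explanation*. Oxford: Oxford University Press.

Zhang, J., & Spirtes, P. (2011). Intervention, determinism, and the causal minimality condition. *Synthese, 182*, 335–347.
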